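# STABLE SELF-SUSTAINED FLOWS AND THE SELECTION CRITERION IN CONTROL OF BUOYANCY-DRIVEN FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal heating of a steady flow with dissipative and adiabatic heat has been studied under a "selection criterion" that discards states with large temperature. We show that it can discard stable states whenever one of these heat sources is present, however weak. For given material constants and constant gravity, we construct a three-dimensional container inside any prescribed ball, and a small heat-transfer coefficient, such that every control within prescribed bounds has exactly one selected state and at least a prescribed number of stable discarded ones. With no heating, such states can have positive temperature if and only if $\alpha_0\alpha_1>\nu\alpha_2$.

**Keywords:** Buoyancy-driven flow, passive convection, nonuniqueness, stability, thin domains.

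## 1. Introduction

Roubíček [19] studied boundary control of the system (1) below. Lacking a global a-priori estimate, he admitted only states with $\|\theta\|_2\le\varrho$, and observed [19; Remark 4] that this criterion is not needed for the Oberbeck-Boussinesq model. We ask what it discards for the other models. One might expect that, for small coefficients and a small container, it discards nothing, or only unstable states. Theorem 2 shows that both expectations fail.

Steady solutions were constructed under smallness conditions in [16,18,19]; for the evolutionary problem see [1,8]. Closest to our topic is the "completely passive" convection of Miklavčič and Wang [15], a parallel flow in an infinite duct driven by its own dissipation; see also Kay [9]. In a vertical channel, the second branch of solutions created by dissipation is unstable [2]. One-dimensional loops with both heat sources were treated in [3]. We know of no earlier nonzero solution with zero data in a bounded container, stable or not.

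Our container is a network of thin pipes imitating a heat engine with a counterflow heat exchanger. Creating stable states by shaping the domain goes back to Matano [14]. Thin-network limits are known for viscous flow [13] and for the Laplacian [10]; the coupled limit needed here is proved in Section 5.

## 2. The controlled system

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain with boundary $\Gamma$. The system of [19] reads

$$(u\cdot\nabla)u-\nu\Delta u+\nabla p=g(1-\alpha_0\theta),\qquad \operatorname{div}u=0,\tag{1a}$$
$$u\cdot\nabla\theta-\kappa\Delta\theta=\alpha_1|\nabla u|^2+\alpha_2\theta\,g\cdot u,\tag{1b}$$
$$u=0,\qquad \kappa\,\partial\theta/\partial\mathbf n+b\theta=h\quad\text{on }\Gamma.\tag{1c}$$

Throughout, $\nu,\kappa,\alpha_0,b>0$, $\alpha_1,\alpha_2\ge0$ and $g\in\mathbb R^3\setminus\{0\}$ are constants, and $h\in L^\infty(\Gamma)$ is the *control*. Weak solutions are sought in $W^{1,2}_{0,\rm DIV}\times W^{1,2}$, the first factor consisting of solenoidal fields vanishing on $\Gamma$. By Navier-Stokes regularity [5], $u\in W^{2,2}$, so (1b) can be tested by any $W^{1,2}$-function. The norms of $L^p(\Omega)$ and $L^p(\Gamma)$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,\Gamma}$.

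Adding $\partial_tu$ and $\partial_t\theta$ to (1a) and (1b) gives the evolutionary system. A solution of (1) is called *stable* if the linearization of this system has no eigenvalue with $\operatorname{Re}\lambda\ge0$.

A stable solution attracts all sufficiently close initial states exponentially. Indeed, let $\mathcal A$ be the direct sum of the Stokes operator and the Robin Laplacian. The perturbation terms are bounded linear and quadratic maps from $D(\mathcal A^{9/10})\subset W^{1,4}$ into $L^2$. The linearization is thus sectorial with compact resolvent, and the principle of linearized stability [6; Thm. 5.1.1] applies in $D(\mathcal A^{9/10})$.

**Proposition 1** (Obstructions.) *Let $h=0$. If $\alpha_1=\alpha_2=0$, then $(0,0)$ is the only weak solution. If $\alpha_0\alpha_1\le\nu\alpha_2$, it is the only one with $\theta\ge0$.*

*Proof.* For the first claim, test (1b) by $\theta$ and then (1a) by $u$. For the second, testing (1a) by $u$ and (1b) by $1$ gives

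$$b\int_\Gamma\theta\,dS=\Big(\alpha_1-\frac{\nu\alpha_2}{\alpha_0}\Big)\|\nabla u\|_2^2.\tag{2}$$

Hence $\theta=\partial\theta/\partial\mathbf n=0$ on $\Gamma$. As $\theta$ is a smooth nonnegative supersolution of a linear elliptic equation, Hopf's lemma yields $\theta=0$, and then $u=0$. ■

These are the only obstructions imposed by the material constants.

**Theorem 2** (Stable discarded states.) *Let $\nu,\kappa,\alpha_0,\alpha_1,\alpha_2,g$ be as above, with $\alpha_1+\alpha_2>0$. Let a ball $\mathcal B\subset\mathbb R^3$, $M\in\mathbb N$ and $h_*\ge0$ be given. Then there are a smooth domain $\Omega\subset\mathcal B$ and constants $b,\varrho>0$ such that, whenever $\|h\|_{\infty,\Gamma}\le h_*$:*

(i) *exactly one weak solution of* (1) *satisfies $\|\theta\|_2\le\varrho$;*

(ii) *at least $M$ distinct stable solutions satisfy $u\ne0$ and $\|\theta\|_2\ge2\varrho$;*

(iii) *if $\alpha_0\alpha_1>\nu\alpha_2$ and $h\ge0$, these $M$ solutions have $\theta>0$ in $\Omega$.*

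The proof occupies Sections 3–5. Choose coordinates with $g=-|g|\mathbf e_3$, and measure $u$, $\theta$ and time in the units $\kappa$, $\nu\kappa/(\alpha_0|g|)$ and $1/\kappa$. The equations become

$$\begin{aligned}\chi\big(\partial_tu+(u\cdot\nabla)u\big)-\Delta u+\nabla p&=\theta\mathbf e_3,\\ \partial_t\theta+u\cdot\nabla\theta-\Delta\theta&=D_1|\nabla u|^2-D_2u_3\theta,\end{aligned}\tag{3}$$

where $\chi=\kappa/\nu$, $D_1=\alpha_0\alpha_1|g|/\nu$ and $D_2=\alpha_2|g|$. The boundary condition is $\partial\theta/\partial\mathbf n+(b/\kappa)\theta=\hat h$, with $\hat h$ a fixed multiple of $h$. The inequality in (iii) means $D_1>D_2$.

## 3. Persistence of stable solutions

We will pass to a singular limit twice, using the same lemma. It is a variant of the approximation of nonsingular solutions [4], formulated in varying Hilbert spaces as in [11].

A *system* consists of:

- a separable Hilbert space $Z$, and a subspace $Y$ that is complete under a norm $\|z\|_Y=\|z\|+[z]$, where $[\cdot]$ is a seminorm;
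- a bounded linear map $L:Z\to Y$ and a bounded bilinear map $Q:Y\times Z\to Y$, symmetric on $Y\times Y$, such that $K_z:=L+2Q(z,\cdot)$ is compact on $Z$ for $z\in Y$;
- a bounded symmetric form $m\ge0$ on $Z$.

A *solution with force* $f\in Y$ is a $z\in Y$ with $z=Lz+Q(z,z)+f$; by default $f=0$. It is *stable* if, after complexification, no $w\neq0$ and $\lambda$ with $\operatorname{Re}\lambda\ge0$ satisfy $\lambda m(w,y)+\langle w-K_zw,y\rangle=0$ for all $y$.

Consider systems $\mathcal S_n$, a system $\mathcal S$ with $Y=Z$ and $[\cdot]=0$, and linear maps $E_n:Z\to Y_n$. Write $w_n\rightharpoonup w$ if $\|w_n\|$ is bounded and $\langle w_n,E_ny\rangle\to\langle w,y\rangle$ for all $y\in Z$. We say that $\mathcal S_n\to\mathcal S$ if the following hold.

**(C1)** $\langle E_nz,E_ny\rangle\to\langle z,y\rangle$ and $[E_nz]\to0$ for all $z,y\in Z$.

**(C2)** $\|L_nw\|\le C\|w\|$ and $\|Q_n(z,w)\|\le C\|z\|_Y\|w\|$. The same bounds hold for $[L_nw]$ and $[Q_n(z,w)]$, with constants tending to $0$.

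**(C3)** If $w_n\rightharpoonup w$ and $y_n\rightharpoonup y$ along a subsequence, then, for all $z\in Z$,
$$\langle L_nw_n,y_n\rangle\to\langle Lw,y\rangle,\quad \langle Q_n(E_nz,w_n),y_n\rangle\to\langle Q(z,w),y\rangle,\quad m_n(w_n,y_n)\to m(w,y).$$

By (C1) and a diagonal argument, every bounded sequence has a subsequence $w_n\rightharpoonup w$, and $\|w\|\le\limsup\|w_n\|$.

**Lemma 3** *Let $\mathcal S_n\to\mathcal S$ and $\|f_n\|_Y\to0$. Let $z$ be a stable solution of $\mathcal S$ such that*

$$\langle K_zw,w\rangle<\|w\|^2\quad\text{whenever }w\ne0,\ m(w,w)=0.\tag{4}$$

*Then, for some $\delta>0$ and all large $n$, $\mathcal S_n$ has exactly one solution $z_n$ with force $f_n$ and $\|z_n-E_nz\|_Y\le\delta$. It is stable, and $\|z_n-E_nz\|_Y\to0$. If $z=0$, then $\|z_n\|_Y\le C\|f_n\|_Y$.*

*Proof.* We first show that, if $\|z_n-E_nz\|_Y\to0$, $\operatorname{Re}\lambda_n\ge0$ and $\|w_n\|=1$, then the functionals

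$$y\mapsto\lambda_nm_n(w_n,y)+\langle w_n-K_{z_n}w_n,y\rangle\tag{5}$$

cannot tend to $0$ in norm along any subsequence. Suppose they do. We may assume $w_n\rightharpoonup w$, with $\|w\|\le1$. Taking $y=w_n$ and using (C2) and (C3) gives
$$\lambda_nm_n(w_n,w_n)+1\to\langle K_zw,w\rangle.$$
So $\operatorname{Re}\langle K_zw,w\rangle\ge1$, and (4), applied to the real and imaginary parts of $w$, forces $m(w,w)>0$. Therefore $\lambda_n$ converges. Taking the test vectors $E_ny$ now contradicts the stability of $z$.

Apply this with $\lambda_n=0$ and $z_n=E_nz$. By compactness, $(I-K_{E_nz})^{-1}$ exists for large $n$ and is uniformly bounded on $Z_n$. By (C2), it is also uniformly bounded on $Y_n$.

The residual $d_n=E_nz-L_nE_nz-Q_n(E_nz,E_nz)-f_n$ is bounded, and $[d_n]\to0$. If $d_n\rightharpoonup d$ along a subsequence, (C3) gives $\|d_n\|^2\to\langle z-Lz-Q(z,z),d\rangle=0$. Hence $\|d_n\|_Y\to0$.

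Now $E_nz+w$ is a solution if and only if $w=(I-K_{E_nz})^{-1}(Q_n(w,w)-d_n)$. This map is a contraction of a small ball of fixed radius in $Y_n$, and its fixed point satisfies $\|w\|_Y\le C\|d_n\|_Y$. Stability for large $n$ follows from the claim about (5). ■

## 4. Networks of pipes

A *network* is a finite connected graph $G$ with oriented edges $e$, each parametrized by $s\in[0,1]$. An edge has a rise $\zeta_e\in\mathbb R$ and four positive parameters: thermal conductance $k_e$, hydraulic resistance $R_e$, wall conductance $\beta_e$, and heat capacity $m_e$.

Let $Z=Y$ consist of the pairs $z=(q,\theta)$, where $q=(q_e)$ is a flow with zero net flux at every vertex, and $\theta\in W^{1,2}(G)$ is continuous at the vertices. Set $[\cdot]=0$. For $y=(p,\eta)$, put

$$\begin{aligned}
\langle z,y\rangle&=\sum_e\Big(\Lambda R_eq_ep_e+\int_0^1(k_e\theta'\eta'+\beta_e\theta\eta)\Big),\\
\langle Lz,y\rangle&=\Lambda\sum_e\zeta_ep_e\int_0^1\theta,\qquad m(z,y)=\sum_em_e\int_0^1\theta\eta,\\
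\langle Q(z,z),y\rangle&=\sum_e\int_0^1\big(D_1R_eq_e^2-q_e\theta'-D_2\zeta_eq_e\theta\big)\eta.
\end{aligned}\tag{6}$$

Here and below, $Q(z,w)$ is obtained by polarization. The weight $\Lambda>0$ merely multiplies the flow equation, so it affects neither solutions nor their stability.

A network is *geometric* if its edges are segments in $\mathbb R^3$ meeting only at common endpoints, $\zeta_e$ is the increment of $x_3$ along $e$, and

$$k_e=\frac{\pi r_e^2}{\ell_e},\qquad R_e=\frac{8\ell_e}{\pi r_e^4},\qquad\beta_e=2\pi b_0r_e\ell_e,\qquad m_e=\pi r_e^2\ell_e,\tag{7}$$

where $\ell_e$ is the length of $e$ and $r_e,b_0$ are positive numbers.

We will build geometric networks that behave like the planar system $A_i\dot T_i=F_i(T_0,T_1)$, $i=0,1$, where $q=T_1-T_0$ and

$$F_0=-B_0T_0+D_2qT_0+\psi(q),\qquad F_1=-B_1T_1-D_2qT_1+D_1q^2-\psi(q).\tag{8}$$

**Lemma 4** *Let $D_1+D_2>0$. There are $\mu,A_i,B_i>0$ such that the planar system with $\psi(q)=\mu q^3$ has a hyperbolic sink with $q=1$. If $D_1>D_2$, one can have $T_0,T_1>0$ there.*

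*Proof.* The point $(t,1+t)$ is an equilibrium if
$$B_0=D_2+\frac\mu t,\qquad B_1=\frac{D_1-\mu}{1+t}-D_2.$$
With $D=D_1-D_2$ and $\sigma=D_2t+3\mu$, we have at this point
$$\partial_0F_0=-\frac\mu t-\sigma,\qquad\partial_1F_1=2D-B_1-\sigma,\qquad\det F'=\frac\mu t(B_1-2D)+\sigma(B_0+B_1).$$
It suffices to make $B_0$, $B_1$ and $\det F'$ positive and one diagonal entry negative. A suitable ratio $A_0/A_1$ then makes the trace of $\operatorname{diag}(A_0,A_1)^{-1}F'$ negative.

If $D>0$, take $\mu=3D/4$ and let $t\downarrow0$. Then $B_0>0$, $B_1\to D/4$, $\partial_0F_0<0$, and $t\det F'\to\mu D/2$.

If $D\le0$, then $D_2>0$. Take $\mu\in(D_2/2,D_2)$ with $\mu\ne D_1$, and let $t\to-1$ with $1+t$ having the sign of $D_1-\mu$. Then $B_0\to D_2-\mu>0$, $B_1\to+\infty$, $\partial_1F_1\to-\infty$, and $\det F'/B_1\to2\mu-D_2>0$. ■

Fix these constants. An *engine* is the following graph in a vertical plane. The vertices $P_0,\dots,P_N$ lie in this order on a horizontal line, and $P_j'=P_j+H\mathbf e_3$. The edges are:

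- the *rails* $P_{j-1}\to P_j$ and $P'_j\to P'_{j-1}$, for $1\le j\le N$;
- the *legs* $P_0'\to P_0$ (leg 0) and $P_N\to P_N'$ (leg 1);
- the *rungs* $P_j\to P_j'$, for $0<j<N$;
- two pendant edges, *tanks* 0 and 1, pointing upwards from $P_0'$ and $P_N'$.

The rails and legs form an oriented loop. Leg $i$ together with tank $i$ is called *end* $i$.

In the *ideal engine*, one flux $q\in\mathbb R$ runs around the loop, and $\theta\in W^{1,2}$ equals a constant $T_i$ on end $i$. Denote by $S_i$ the corresponding values of $\eta$. For $k,\gamma>0$, put
$$a_q(\theta,\eta)=\sum_{\rm rails}\int_0^1(k\theta'\eta'+q\theta'\eta)+\sum_{\rm rungs}\int_0^1\gamma\theta'\eta',$$
and define the system by

$$\begin{aligned}
\langle z,y\rangle&=\Lambda Hqp+a_0(\theta,\eta)+H\textstyle\sum_iB_iT_iS_i,\\
\langle Lz,y\rangle&=\Lambda Hp(T_1-T_0),\qquad m(z,y)=H\textstyle\sum_iA_iT_iS_i,\\
\langle Q(z,z),y\rangle&=(a_0-a_q)(\theta,\eta)+H\big(D_1q^2S_1-D_2qT_1S_1+D_2qT_0S_0\big).
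\end{aligned}\tag{9}$$

**Lemma 5** *Let $D_1+D_2>0$. One can choose $N,k,\gamma,\Lambda$ and an arbitrarily small $H$ so that* (9) *has two stable solutions satisfying* (4)*: zero, and one with $q\ne0$. If $D_1>D_2$, the latter has $\theta>0$.*

*Proof.* Around the loop we have $a_q(\theta,\theta)=a_0(\theta,\theta)$ and $a_q(\theta,1)=0$. By the Lax-Milgram lemma, there is a unique $\Theta_q$, equal to $i$ on end $i$, such that $a_q(\Theta_q,\eta)=0$ for all $\eta$ vanishing on both ends. It depends smoothly on $q$, and testing by truncations gives $0\le\Theta_q\le1$. With $c(q):=a_q(\Theta_q,\Theta_q)>0$, we get $a_q(\Theta_q,\eta)=c(q)(S_1-S_0)$ for every $\eta$.

Thus the solutions of (9) are given by $q=T_1-T_0$, $\theta=T_0+(T_1-T_0)\Theta_q$ and $F_0=F_1=0$, where
$$\psi(q)=qc(q)/H.$$
Since $m$ involves only the values on the ends, the same elimination in the linearized equations shows that the eigenvalues are those of $\operatorname{diag}(A_0,A_1)^{-1}F'$. At zero, $F'$ is symmetric and negative definite because $c(0)>0$. So zero is stable.

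Next we compute $c(q)$ for $q$ near $1$. On a rail, the heat flux $q\Theta_q-k\Theta_q'$ is constant and equals
$$q\Theta_q(0)+\frac{q}{\exp(q/k)-1}\big(\Theta_q(0)-\Theta_q(1)\big).$$
The fraction tends to $0$ in $C^1$ near $q=1$ as $k\to0$. If it is replaced by $0$, the heat balances for the values $t_j,t_j'$ at $P_j,P_j'$ read
$$q(t_j-t_{j-1})=\gamma(t_j'-t_j)=q(t'_{j+1}-t'_j),\qquad 0<j<N,$$
with $t_0=0$ and $t_N'=1$. Hence $d=t'_{j+1}-t_j$ does not depend on $j$, and $t_j-t_{j-1}=\gamma d/(q+\gamma)$ for $0<j<N$. This system therefore has a unique solution, with $d=(q+\gamma)/(q+N\gamma)$.

Moreover, $c(q)$ is the net heat flux into end 0 through its two rails, which in this limit is $qd$. Consequently,
$$c(q)\to\frac{q(q+\gamma)}{q+N\gamma}\quad\text{in }C^1\text{ near }q=1,\text{ as }k\to0.$$
Choose $\gamma=N^{-1/2}$ and $H=\gamma/\mu$. The limit of $\psi$ is then $\mu q^2(q+\gamma)/(1+\gamma q)$. For $N$ large and then $k$ small, $\psi$ is thus $C^1$-close to $\mu q^3$ near $1$. The sink of Lemma 4 persists, with $T_0,T_1>0$ if $D_1>D_2$.

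Finally, let $w=(p,\vartheta)$ satisfy $m(w,w)=0$. Then $\vartheta$ vanishes on both ends, and
$$\langle K_zw,w\rangle=-p\sum_{\rm rails}\int_0^1\theta'\vartheta\le C|p|\,a_0(\vartheta,\vartheta)^{1/2},$$
with $C$ independent of $\Lambda$. So (4) holds for large $\Lambda$. ■

**Proposition 6** *Let $D_1+D_2>0$. There is a geometric network in $\mathcal B$ for which zero is stable and which has at least $M$ stable solutions with $q\ne0$. If $D_1>D_2$, these have $\theta>0$ on $G$.*

*Proof.* Place $M$ small engines side by side in $\mathcal B$, in one plane $x_2=\rm const$. Join $P_N$ of each engine to $P_0$ of the next by an edge, called a *link*. Let $\mathcal S$ be the direct sum of $M$ copies of (9). Each engine can run or rest, so Lemma 5 gives $2^M$ stable solutions of $\mathcal S$ satisfying (4).

*Step 1: approximation by networks.* Define $\mathcal S_n$ by (6) with these parameters:

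| edge | rail | rung | leg 0 | leg 1 | link |
|---|---|---|---|---|---|
| $k_e$ | $k$ | $\gamma$ | $n$ | $n$ | $1/n$ |
| $R_e$ | $1/n$ | $n$ | $1/n$ | $H$ | $1$ |

On all edges, including the tanks, impose

$$k_eR_er_e^2=8,\qquad\beta_e=\rho^{-2}r_e^3/k_e,\qquad m_e=\rho^{-3}r_e^4/k_e.\tag{10}$$

Off the tanks, this defines $r_e,\beta_e,m_e$. We take $\rho=\rho_n\ge n$ so large that $\beta_e,m_e\le n^{-2}$ there. On tank $i$, put $r_e=\rho A_i/B_i$ and $k_e=\rho A_i^3/(HB_i^4)$. Then (10) gives $\beta_e=HB_i$ and $m_e=HA_i$.

Let $E_n$ send the flux $q$ around each loop, keep $\theta$ on the engines, and interpolate it affinely on the links. Then (C1) holds.

Consider a bounded sequence $(p^n,\vartheta_n)\in Z_n$. Its fluxes vanish on tanks and links, which lie on no cycle. They are $O(n^{-1/2})$ on rungs and bounded on leg 1. Hence, up to $O(n^{-1/2})$, there is one bounded flux per loop. On each engine, $\vartheta_n$ is bounded in $W^{1,2}$, and $\vartheta_n'\to0$ in $L^2$ on the ends. On links, $|\vartheta_n|\le Cn^{1/2}$, so they contribute $O(1/n)$ to $m_n$; they contribute nothing to the forms of $L_n$ and $Q_n$.

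These bounds and the Cauchy-Schwarz inequality for $\sum R_eq_ep_e$ give (C2). Along a subsequence, the fluxes converge, and $\vartheta_n$ converges weakly in $W^{1,2}$ and uniformly on the engines. The limit belongs to $Z$ and is the limit in the sense of $\rightharpoonup$. Passing to the limit term by term in (6) gives (C3); note that $E_nz$ has no flux through the rungs.

By Lemma 3, for large $n$, zero is stable and there are $2^M-1\ge M$ distinct stable solutions $(q^n,\theta_n)$ with $q^n\ne0$.

*Step 2: positivity.* Let $D_1>D_2$. Testing by the negative part $\theta_n^-$ gives
$$\|(0,\theta_n^-)\|^2\le D_2\sum_e|\zeta_eq^n_e|\int_0^1(\theta_n^-)^2.$$
On running engines, $\theta_n^-=0$ for large $n$ by uniform convergence. On resting engines $q^n\to0$, and on links $q^n=0$. Hence $\theta_n\ge0$ for large $n$.

On each edge, $\theta_n$ is a supersolution of a linear equation. An interior zero therefore makes it vanish on the whole edge. At a vertex where $\theta_n=0$, the outgoing derivatives are nonnegative and their $k_e$-weighted sum is zero. By Hopf's lemma, $\theta_n$ then vanishes on all adjacent edges. Since $G$ is connected and $q^n\ne0$ implies $\theta_n\not\equiv0$, we get $\theta_n>0$.

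*Step 3: realization in space.* Fix a large $n$. For $\Xi>0$, take the radii $\Xi r_e$ and the lengths $\ell_e=\pi\Xi^2r_e^2/k_e$. By (10), with a suitable $b_0$, formulae (7) reproduce $k_e$ and $\beta_e$, divide all $R_e$ by $\Xi^2$, and multiply all $m_e$ by a common factor. This replaces a solution $(q,\theta)$ by $(q,\Xi^{-2}\theta)$ and preserves stability.

Take $\Xi$ so large that each $\ell_e$ exceeds the distance between the endpoints $P,P^*$ of $e$. Replace $e$ by the zigzag
$$s\mapsto P+s(P^*-P)+\omega_e(s)\mathbf e_2,$$
where $\omega_e$ is a sawtooth with $\omega_e(0)=\omega_e(1)=0$ and $|\omega_e'|^2=\ell_e^2-|P^*-P|^2$. With enough teeth, the zigzags lie in $\mathcal B$. They project injectively onto the planar graph, so they do not cross. Each has length $\ell_e$, and its height is affine in arclength. Declaring the corners to be vertices leaves (6) unchanged and gives a geometric network. ■

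## 5. Thin containers

Fix the network of Proposition 6, now with $\Lambda=1$, and call its system $\mathcal S$. All its solutions satisfy (4): if $m(w,w)=0$, the temperature of $w$ vanishes, and so $\langle K_zw,w\rangle=0$.

For each vertex $P$, take the half-cylinders of radii $r_e$ issuing from the origin in the directions of the adjacent edges. Join them by a large ball and round off the corners. Cutting the cylinders at a large axial distance $a$ leaves a Lipschitz domain $O_P$.

Let $\Omega_\varepsilon$ be formed by the *junctions* $P+\varepsilon O_P$ and the circular *tubes* between them, of radii $\varepsilon r_e$ and lengths $\ell_e-2a\varepsilon$. For small $\varepsilon$, this is a smooth domain in $\mathcal B$. Put $b=\kappa b_0\varepsilon$. Constants $C$ below do not depend on $\varepsilon$.

Write the temperature in (3) as $\varepsilon^{-2}\theta$. For $z=(u,\theta)$ and $y=(v,\eta)$ in $Z_\varepsilon=W^{1,2}_{0,\rm DIV}\times W^{1,2}$, define $\mathcal S_\varepsilon$ by

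$$\begin{aligned}
\langle z,y\rangle&=\int\nabla u:\nabla v+\varepsilon^{-2}\!\int\nabla\theta\cdot\nabla\eta+\varepsilon^{-1}b_0\!\int_\Gamma\theta\eta,\\
\langle Lz,y\rangle&=\varepsilon^{-2}\!\int\theta v_3,\qquad m(z,y)=\chi\!\int u\cdot v+\varepsilon^{-2}\!\int\theta\eta,\\
\langle Q(z,z),y\rangle&=-\chi\!\int(u\cdot\nabla)u\cdot v+D_1\!\int|\nabla u|^2\eta-\varepsilon^{-2}\!\int(u\cdot\nabla\theta+D_2u_3\theta)\eta,
\end{aligned}$$

with $[z]=\varepsilon(\|u\|_\infty+\|\nabla u\|_3)$ and $Y_\varepsilon=\{[z]<\infty\}$. The operator $K_z$ is compact by Rellich's theorem, since multiplication by $\nabla u\in L^3$ is compact from $W^{1,2}$ to $L^2$. That $L$ and $Q$ take values in $Y_\varepsilon$ follows from (12) below.

The weak solutions of (1) correspond exactly to the solutions of $\mathcal S_\varepsilon$ with the force $\langle f_\varepsilon,y\rangle=\int_\Gamma\hat h\eta$, and the two notions of stability agree. As $|\Gamma|\le C\varepsilon$, we have $\|f_\varepsilon\|_Y\le Ch_*\varepsilon$.

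**Lemma 7** (Thin-pipe limit.) *$\mathcal S_\varepsilon\to\mathcal S$ along every sequence $\varepsilon\to0$.*

*Proof. Step 1: the maps $E_\varepsilon$.* For a function $\theta$ on $G$, let $E\theta$ equal $\theta(P)$ on the junction at $P$ and $\theta(s)$ on each tube, whose axis is parametrized affinely by $s\in[0,1]$. To a flow $q$, assign in each tube the Poiseuille field
$$u=\frac{2q_e}{\pi r_e^2}\Big(1-\frac{|x^\perp|^2}{\varepsilon^2r_e^2}\Big)\tau_e,$$
where $\tau_e$ is the unit direction of $e$ and $x^\perp$ the transverse coordinate. Its flux is $\varepsilon^2q_e$.

The net flux at a vertex is zero. By solving the divergence equation in $O_P$ [5; Chap. III], these profiles extend, linearly in $q$, to a solenoidal $W^{1,4}(O_P)$-field vanishing on the wall. We use this field, evaluated at $(x-P)/\varepsilon$, in the junction, where it has $\int|\nabla u|^2=O(\varepsilon)$.

Put $E_\varepsilon(q,\theta)=(u,E\theta)$. Then (7) gives (C1), with $[E_\varepsilon z]=O(\varepsilon^{2/3})$.

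*Step 2: velocities.* Divide $\Omega_\varepsilon$ into *cells*: the junctions, and pieces of tubes of length between $\varepsilon$ and $2\varepsilon$. The Poincaré inequality on cells and the Sobolev inequality give

$$\varepsilon^{-1}\|v\|_2+\varepsilon^{-1/2}\|v\|_3+\|v\|_6\le C\|\nabla v\|_2\qquad(v\in W^{1,2}_{0,\rm DIV}).\tag{11}$$

Let $\varepsilon^2\bar v_e$ be the flux of $v$ through tube $e$. Then $\bar v$ has zero net flux at every vertex, and $|\bar v|\le C\|\nabla v\|_2$ by (11).

The solution of the Stokes problem with a force $f$ satisfies $\|\nabla^2v\|_2\le C(\|f\|_2+\|\nabla v\|_2)$, where $C$ depends on the uniform $C^3$-regularity of the boundary but not on the size of the domain [7; Lemma 1]. The domains $\varepsilon^{-1}\Omega_\varepsilon$ are uniformly smooth. Applying this estimate and the Sobolev embeddings there, and using (11), we obtain in $\Omega_\varepsilon$

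$$\|v\|_\infty+\|\nabla v\|_3\le C\varepsilon^{1/2}\|f\|_2.\tag{12}$$

*Step 3: temperatures.* For $\eta\in W^{1,2}(\Omega_\varepsilon)$, let $\bar\eta$ be the piecewise affine function on $G$ interpolating the cell means of $\eta$. Junction means are placed at the vertices and the other means at the midpoints of their cells.

Means over adjacent cells differ by at most $C\varepsilon^{-1/2}$ times the $L^2$-norm of $\nabla\eta$ on their union. We combine this with the scaled Poincaré, Sobolev and trace inequalities and sum over the cells. For $\|(0,\eta)\|\le1$, the function $\eta^\circ=\eta-E\bar\eta$ then satisfies

$$\begin{gathered}\|\eta^\circ\|_2\le C\varepsilon^2,\qquad\|\eta^\circ\|_6\le C\varepsilon,\qquad\|\eta^\circ\|_{2,\Gamma}\le C\varepsilon^{3/2},\\ \|\bar\eta\|_{W^{1,2}(G)}\le C,\qquad\|\eta\|_{W^{1,2}}+\|E\bar\eta\|_{W^{1,2}}\le C\varepsilon.\end{gathered}\tag{13}$$

Here the $L^2(G)$-bound for $\bar\eta$ comes from the boundary term of the norm. In particular, $\|E\bar\eta\|_\infty\le C$.

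*Step 4: the trilinear terms.* Uniformly for $v,\vartheta,\eta$ of norm at most $1$ in $Z_\varepsilon$, we claim that

$$\begin{aligned}\varepsilon^{-2}\!\int(v\cdot\nabla\vartheta)\eta&=\sum_e\bar v_e\int_0^1\bar\vartheta'\bar\eta+O(\varepsilon^{1/2}),\\ \varepsilon^{-2}\!\int v_3\vartheta\eta&=\sum_e\bar v_e\zeta_e\int_0^1\bar\vartheta\bar\eta+O(\varepsilon^{1/2}).\end{aligned}\tag{14}$$

Replacing $\eta$ by $E\bar\eta$ costs at most $\varepsilon^{-2}\|v\|_3\|\vartheta\|_{W^{1,2}}\|\eta^\circ\|_6\le C\varepsilon^{1/2}$. The same holds for replacing $\vartheta$, after an integration by parts in the first line. Once both are replaced, the first formula is exact.

For the second, let $\varphi$ be the height function on $G$ and $F=E(\bar\vartheta\bar\eta)$. Since $|x_3-E\varphi|\le C\varepsilon$,
$$\int Fv_3-\int Fv\cdot\nabla E\varphi=-\int(x_3-E\varphi)\,v\cdot\nabla F=O(\varepsilon^3).$$
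As $\varphi'=\zeta_e$, this proves (14). The choice $\eta=1$ covers the buoyancy term.

For $z=(u,\theta)\in Y_\varepsilon$, (13) gives

$$\Big|\int\nabla u:\nabla v\;\eta^\circ\Big|\le C[z],\qquad\Big|\int\nabla u:\nabla v\;E\bar\eta\Big|\le C\|z\|.\tag{15}$$

By (11), the inertial form has norm $O(\varepsilon^{1/2})$. This proves the first part of (C2). By (11)–(13),
$$[Lw]\le C\varepsilon^{1/2}\|w\|,\qquad[Q(z,w)]\le C\varepsilon^{1/2}[z]\,\|w\|,$$
which is the second part.

*Step 5: convergence.* If $u$ is the Poiseuille field, integration by parts over almost every cross-section $\Sigma$ of tube $e$ gives

$$\int_\Sigma\nabla u:\nabla v=R_eq_e\bar v_e/\ell_e.\tag{16}$$

Let $(v_\varepsilon,\eta_\varepsilon)$ be bounded. Along a subsequence, $\bar v_\varepsilon\to p$, and $\bar\eta_\varepsilon\to\eta$ weakly in $W^{1,2}(G)$ and uniformly. The cross-sectional means of $\eta_\varepsilon$ are bounded in $W^{1,2}(0,1)$ and, by (13), have the same weak limit. Together with (16) and the trace estimate in (13), this gives $(v_\varepsilon,\eta_\varepsilon)\rightharpoonup(p,\eta)$.

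Hence $\rightharpoonup$ implies the above convergence of the barred quantities. Now (C3) follows from (14)–(16) for $L$ and $Q$, and from (11) and (13) for $m$. ■

*Proof of Theorem 2.* Choose $\varrho$ so that the selection criterion reads $\|\varepsilon^{-2}\theta\|_2\le\varepsilon^{-1/2}$. It suffices to prove the assertions for all small $\varepsilon$ along an arbitrary sequence $\varepsilon\to0$ with arbitrary controls $|h_\varepsilon|\le h_*$. Uniformity in $h$ then follows by contradiction.

(ii) By Lemmas 3 and 7, each of the $M$ solutions $z=(q,\theta)$ of Proposition 6 yields a stable solution $z_\varepsilon=(u_\varepsilon,\theta_\varepsilon)$ with $\|z_\varepsilon-E_\varepsilon z\|_Y\to0$. By (C1), these solutions are distinct and $u_\varepsilon\ne0$. Moreover, $\varepsilon^{-2}\|\theta_\varepsilon\|_2^2\to m(z,z)>0$. So $\|\varepsilon^{-2}\theta_\varepsilon\|_2$ is of order $\varepsilon^{-1}$ and exceeds $2\varepsilon^{-1/2}$.

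(i) The solution obtained from $z=0$ has $\|z_\varepsilon\|_Y\le C\varepsilon$. By (13), $\|\varepsilon^{-2}\theta_\varepsilon\|_2\le C$, so it meets the criterion.

Conversely, let a solution $(u,\theta)$ meet the criterion, and put $z'=(u,0)$ and $z''=(0,\theta)$. Testing by $z'$ and using (11) gives $\|\nabla u\|_2\le C\varepsilon^{1/2}$. Then (12) gives $[z']\le C\varepsilon+C\varepsilon[z']$. As $[z']$ is finite, $\|z'\|_Y\le C\varepsilon^{1/2}$. Since $Q(z'',z'')=0$, testing by $z''$ gives
$$\|z''\|\le C\|z'\|_Y^2+C\|z'\|_Y\|z''\|+\|f_\varepsilon\|.$$
Thus $\|(u,\theta)\|_Y\le C\varepsilon^{1/2}$, and the uniqueness in Lemma 3 applies.

(iii) Suppose that $\theta_\varepsilon^-\ne0$ along a subsequence, and put $\eta_\varepsilon=\theta_\varepsilon^-/\|(0,\theta_\varepsilon^-)\|$. As $h_\varepsilon\ge0$, testing by $\theta_\varepsilon^-$ gives

$$1\le-D_2\,\varepsilon^{-2}\!\int(u_\varepsilon)_3\,\eta_\varepsilon^2.\tag{17}$$

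We may assume $(0,\eta_\varepsilon)\rightharpoonup(0,\eta)$, where $\eta\ge0$. From $\int\theta_\varepsilon\eta_\varepsilon\le0$ and (C3) we get $\sum_em_e\int_0^1\theta\eta\le0$. Since $\theta>0$ on $G$, it follows that $\eta=0$. By (14), the right-hand side of (17) then tends to $0$, a contradiction. So $\theta_\varepsilon\ge0$, and the strong maximum principle gives $\theta_\varepsilon>0$ in $\Omega_\varepsilon$. ■

## 6. The optimal control problem

The problem of [19], in its gradient-tracking version, is to minimize
$$J(u,\theta,h)=\tfrac12\|\nabla(u-u_d)\|_2^2+\tfrac12\|\theta-\theta_d\|_2^2+\|h\|_{2,\Gamma}^2$$
subject to (1), $h_{\min}\le h\le h_{\max}$, and $\|\theta\|_2\le\varrho$. For control problems posed over all solutions of a state equation, see [12].

**Corollary 8** (Selection changes the optimal value.) *Let $\alpha_1+\alpha_2>0$ and $h_{\min}\le0\le h_{\max}$. Take $\Omega,b,\varrho$ from Theorem 2 with $h_*=\max(|h_{\min}|,|h_{\max}|)$. Then there is a target $(u_d,\theta_d)$ for which $\inf J\ge\varrho^2/2$ under the selection criterion, whereas $\min J=0$ if the criterion is omitted or replaced by stability. If $\alpha_0\alpha_1>\nu\alpha_2$, the latter minimum remains $0$ when $\theta>0$ is required as well.*

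*Proof.* Take for $(u_d,\theta_d)$ a solution from Theorem 2(ii) with $h=0$. Every selected state has $\|\theta-\theta_d\|_2\ge\varrho$, while $J(u_d,\theta_d,0)=0$. ■

**Remark 9** (*The coefficient $b$ cannot be prescribed too.*) Let $\alpha_2=0$ and $h=0$, so that $\theta\ge0$, and let $\Omega$ have height $H_\Omega$. As in [17], test the heat equation in (3) by $x_3-\inf_\Omega x_3$. With the balance (2), this gives
$$\|\nabla u\|_2^2\le\Big(1+\frac{bH_\Omega}\kappa\Big)\int_\Gamma\theta\,dS=D_1\Big(\frac\kappa b+H_\Omega\Big)\|\nabla u\|_2^2.$$
A nonzero solution thus requires $D_1(H_\Omega+\kappa/b)\ge1$, so a small container must be well insulated.

**Remark 10** (*Scope.*) Theorem 2 is compatible with results in which $\alpha_1,\alpha_2$ are taken small after $\Omega$ and $b$ have been fixed. It says nothing about convex or two-dimensional containers. Assertions (i) and (ii) include the energy-conserving case $\alpha_0\alpha_1=\nu\alpha_2>0$, in which, by Proposition 1, the discarded states with $h=0$ have negative temperature somewhere. Our temperatures are very large, so the theorem concerns the model (1) and does not predict the behaviour of a real fluid.

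## References

[1] A. Abbatiello, M. Bulíček, D. Lear: On the existence of solutions to generalized Navier-Stokes-Fourier system with dissipative heating. arXiv:2401.17030.

[2] A. Barletta, M. Miklavčič: On fully developed mixed convection with viscous dissipation in a vertical channel and its stability. *Z. Angew. Math. Mech.* **96** (2016), 1457–1466.

[3] H.H. Bau, K.E. Torrance: On the effects of viscous dissipation and pressure work in free convection loops. *Int. J. Heat Mass Transfer* **26** (1983), 727–734.

[4] F. Brezzi, J. Rappaz, P.-A. Raviart: Finite dimensional approximation of nonlinear problems I. *Numer. Math.* **36** (1980), 1–25.

[5] G.P. Galdi: *An Introduction to the Mathematical Theory of the Navier-Stokes Equations.* Springer, 1994.

[6] D. Henry: *Geometric Theory of Semilinear Parabolic Equations.* Lecture Notes in Math. **840**, Springer, 1981.

[7] J.G. Heywood: The Navier-Stokes equations: on the existence, regularity and decay of solutions. *Indiana Univ. Math. J.* **29** (1980), 639–681.

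[8] Y. Kagei, M. Růžička, G. Thäter: Natural convection with dissipative heating. *Comm. Math. Phys.* **214** (2000), 287–313.

[9] A. Kay: When is natural convection completely passive? *Z. Angew. Math. Mech.* **96** (2016).

[10] P. Kuchment, H. Zeng: Convergence of spectra of mesoscopic systems collapsing onto a graph. *J. Math. Anal. Appl.* **258** (2001), 671–700.

[11] K. Kuwae, T. Shioya: Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.* **11** (2003), 599–673.

[12] J.L. Lions: *Control of Distributed Singular Systems.* Gauthier-Villars, 1985.

[13] E. Marušić-Paloka: Rigorous justification of the Kirchhoff law for junction of thin pipes filled with viscous fluid. *Asymptot. Anal.* **33** (2003), 51–66.

[14] H. Matano: Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. RIMS* **15** (1979), 401–454.

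[15] M. Miklavčič, C.Y. Wang: Completely passive natural convection. *Z. Angew. Math. Mech.* **91** (2011), 601–606.

[16] J. Naumann, M. Pokorný, J. Wolf: On the existence of weak solutions to the equations of steady flow of heat-conducting fluids with dissipative heating. *Nonlinear Anal. Real World Appl.* **13** (2012), 1600–1620.

[17] F. Paparella, W.R. Young: Horizontal convection is non-turbulent. *J. Fluid Mech.* **466** (2002), 205–214.

[18] T. Roubíček: Steady-state buoyancy-driven viscous flow with measure data. *Math. Bohemica* **126** (2001), 493–504.

[19] T. Roubíček: Optimization of steady-state flow of incompressible fluids. In: *Analysis and Optimization of Differential Systems*, Kluwer, Boston, 2003.
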